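\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Hd}{\mathcal H^{d-1}}
\newcommand{\X}{\mathfrak X_D}
\newcommand{\sbv}{\mathrm{SBV}}
\newcommand{\per}{\mathrm{Per}}
\newcommand{\restr}{\,\llcorner\,}
\newcommand{\proofpart}[2]{\par\medskip\noindent\emph{Part #1: #2.}\ }

\title[Sharp summability conditions in shape optimization]{Sharp summability conditions in shape optimization problems with a boundary integral}
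\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study optimal domains for integral functionals with a boundary term, the model being the $p$-Laplacian with a source $f$ and the boundary energy $|u|^q$. For all $p,q>1$, and with no sign condition on $f$, we prove that relaxed optimal sets have finite perimeter if $f\in L^q$, are open if $f\in L^d$, and have a rectifiable topological boundary of finite measure if $f\in L^{dq}$. The three exponents are sharp. This answers a question of Buttazzo and Maiale. Our proof of openness does not need the state to be bounded away from zero, so it also covers boundary energies which are linear or sublinear at the origin.
\end{abstract}

\maketitle

\section{Introduction}

Fix $d\ge2$, $p>1$ and a bounded Lipschitz open set $D\subset\R^d$. We deal with the following question.

\begin{quote}
{\bf Problem.} Among the open sets $\Om\subset D$, minimize
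$$\cJ(\Om)=\inf\Big\{\int_\Om j(x,u,\nabla u)\,dx+\int_{\partial\Om}g(x,u)\,d\Hd\ :\ u\in W^{1,p}(\Om)\Big\}.$$
If $\Om$ is not Lipschitz, the boundary integral is understood as in \eqref{defJ}.
\end{quote}

\noindent The example to keep in mind is
\begin{equation}\label{model}
j(x,s,z)=|z|^p-f(x)s+1,\qquad g(x,s)=|s|^q,\qquad q>1.
\end{equation}
For $p=q=2$ the state solves $-2\Delta u=f$ in $\Om$ with the Robin condition $\partial_\nu u+u=0$.

In the approach of Bucur and Giacomini \cite{BG}, the state is extended by zero and the boundary integral becomes an integral over its jump set. This leads to the free discontinuity functional
$$\cF(u)=\int_{\{u\ne0\}}j(x,u,\nabla u)\,dx+\int_{J_u}\big[g(x,u^+)+g(x,u^-)\big]\,d\Hd .$$
One then tries to show that, for a minimizer $u$, the set $\{u\neq0\}$ has a representative in
$$\cA(D)=\{\Om\subset D\text{ open}:\ \partial\Om\text{ is $\Hd$-rectifiable},\ \Hd(\partial\Om)<\infty\}.$$
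Buttazzo and Maiale \cite{BM} treated integrands with a zero-order term. In the case \eqref{model}, their main theorem gives an optimal set in $\cA(D)$ when $f$ is bounded and nonnegative and $q$ lies between an explicit threshold $q(p,d)$ and $p$. Their Question~3 asks what happens when $f$ changes sign or is unbounded.

The proofs of openness known to us, for this and related problems, rest on a lower bound $|u|\ge\alpha>0$ on $\{u\ne0\}$. Such bounds go back to Bucur and Luckhaus \cite{BL}, to \cite{BG}, and to Caffarelli and Kriventsov \cite{CK}. Acampora and Cristoforoni \cite{AC} obtained one for a problem without source, for every $q>1$ below the Sobolev trace exponent. For $p=q=2$, positive sources in $L^r$ with $r>d$ are allowed in \cite{ACNT}, but only inside a fixed body which the free boundary cannot enter. Nahon \cite{N} dealt with sign-changing Robin eigenfunctions. General boundary energies appear in \cite{BNNT}, under a condition that yields the lower bound. In \cite{BGN}, a boundary term linear in $u$ is replaced by $u^{1+\eps}$ for the same purpose.

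We show that finite perimeter, openness and the lower bound are three separate properties, each with its own threshold. Consider \eqref{model} with any $p,q>1$ and with $f$ of any sign. A relaxed minimizer $u$ exists if $f\in L^{r_0}(D)$, where $r_0<d$ is given in \eqref{exponents}. For every such minimizer:
\begin{center}
\begin{tabular}{lcl}
$f\in L^q(D)$&$\Longrightarrow$&$\{u\ne0\}$ has finite perimeter;\\[2pt]
$f\in L^d(D)$&$\Longrightarrow$&$\{u\ne0\}$ is a.e.\ equal to an optimal open set $\Om$;\\[2pt]
$f\in L^{dq}(D)$&$\Longrightarrow$&$|u|\ge\alpha>0$ in $\Om$, and $\Om\in\cA(D)$.
\end{tabular}
\end{center}
None of these exponents can be lowered (the first one is a restriction only if $q>r_0$). For the linear Robin problem they are $2$, $d$ and $2d$. The general statements are in Section~\ref{sec:results}, and the proofs proceed as follows.

\begin{enumerate}
\item In Section~\ref{sec:exist} we minimize $\cF$ and identify its minimum with the infimum of $\cJ$ over Lipschitz sets. This part follows the scheme of \cite{BG,BM}.
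\item In Section~\ref{sec:per} we test minimality by removing the region between two levels of $u$, as in \cite{CK} and \cite[Lemma 10]{BNNT}. We average these comparisons with a weight. The singular weight $|u|^{-q}$ bounds the perimeter directly, and other weights give pointwise bounds.
\item In Section~\ref{sec:open} we prove openness. Since jumps between small values cost almost nothing, the theorem of De Giorgi, Carriero and Leaci \cite{DCL} does not apply to $u$. We run their blow-up argument on a truncation of $u$ around its value at a given point, and show that the truncation is inactive near that point.
\item Section~\ref{sec:sharp} contains the counterexamples.
\end{enumerate}

\section{Preliminaries and main results}

We write $r'$ for the conjugate exponent of $r$, $s_+=\max\{s,0\}$, and $\chi_E$ for the characteristic function of $E$. The approximate lower and upper limits of a measurable function $u$ are $u^-\le u^+$, and $J_u=\{u^-<u^+\}$. We set $g(x,\pm\infty)=+\infty$ and
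$$G(x,u)=g(x,u^+(x))+g(x,u^-(x)).$$
Standard facts on $\mathrm{BV}$ functions are taken from \cite{AFP}.

\subsection{Compactness and approximation in $\sbv$}

\begin{theorem}[Ambrosio; {\cite[Theorems 4.7, 4.8]{AFP}}]\label{ambrosio}
Let $w_k\in\sbv(\R^d)$ vanish outside $D$, with $\|w_k\|_\infty+\|\nabla w_k\|_p+\Hd(J_{w_k})$ bounded. Then a subsequence converges a.e.\ to some $w\in\sbv(\R^d)$. Moreover $\nabla w_k\rightharpoonup\nabla w$ in $L^p$, and the jump parts $D^jw_k$ converge weakly$^*$ to $D^jw$.
\end{theorem}

\begin{theorem}[De Giorgi--Carriero--Leaci; {\cite[Section 3]{DCL}}, {\cite[Theorem 4.14, Proposition 7.5]{AFP}}]\label{dcl}
There is $\gamma=\gamma(d,p)$ with the following property. If $v\in\sbv(B_\rho)$ has median $\mu$ and $\gamma\Hd(J_v)\le\rho^{d-1}$, then a suitable two-sided truncation $\bar v$ of $v$ satisfies
$$|\{\bar v\ne v\}|\le\gamma\,\Hd(J_v)^{d'},\qquad\int_{B_\rho}|\bar v-\mu|^p\,dx\le\gamma\rho^p\int_{B_\rho}|\nabla v|^p\,dx .$$
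If $v_n\in\sbv(B_1)$ have median $0$, $\|\nabla v_n\|_p$ is bounded and $\Hd(J_{v_n})\to0$, then along a subsequence $\bar v_n\to v_\infty\in W^{1,p}(B_1)$ in $L^p$, and $\int_A|\nabla v_\infty|^p\le\liminf\int_A|\nabla v_n|^p$ for all open $A\subset B_1$.
\end{theorem}

\begin{theorem}[Cortesani--Toader; {\cite[Theorem 3.1]{CT}}]\label{ct}
Let $u\in\sbv(D)\cap L^\infty(D)$ with $\nabla u\in L^p$ and $\Hd(J_u)<\infty$. There are $w_k\in\sbv(D)$ and finite unions $\Sigma_k$ of closed $(d-1)$-simplices such that $w_k\in W^{1,\infty}(D\setminus\Sigma_k)$, $\Hd(D\cap\Sigma_k\setminus J_{w_k})=0$, $w_k\to u$ in $L^1$, $\nabla w_k\to\nabla u$ in $L^p$, and
$$\limsup_k\int_{J_{w_k}}\Psi(x,w_k^+,w_k^-)\,d\Hd\le\int_{J_u}\Psi(x,u^+,u^-)\,d\Hd$$
for every continuous $\Psi\ge0$ which is symmetric in its last two variables and vanishes for $x$ outside a compact subset of $D$.
\end{theorem}

We also use the interior gradient bound for $p$-harmonic functions $v$ in $B_1$ (see \cite{DB,Le}): with $C_1=C_1(d,p)$,
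\begin{equation}\label{pharm}
\int_{B_r}|\nabla v|^p\,dx\le C_1r^d\int_{B_1}|\nabla v|^p\,dx\qquad(0<r<1).
\end{equation}

\subsection{Assumptions on $j$ and $g$}

As in the openness theorem of \cite{BM}, we take
$$j(x,s,z)=|z|^p+h(x,s).$$
Throughout the paper, $g$ satisfies the following two conditions.
\begin{enumerate}[label=(g\arabic*)]
\item $g:\R^d\times\R\to[0,\infty)$ is continuous and vanishes exactly when $s=0$. For some $Q>1$ and $\beta_1,\beta_2>0$ we have $\beta_1|s|^Q\le g(x,s)\le\beta_2|s|^Q$ whenever $|s|\ge1$.
\item $g(x,\tau s)\le Kg(x,s)$ for $0\le\tau\le1$, where $K$ is a constant, equal to $1$ if $Q>p$.
\end{enumerate}
No rate of vanishing at $s=0$ is prescribed. We put
\begin{equation}\label{exponents}
m=\min\{p,Q\},\qquad r_0=(md')'=\frac{md}{md-d+1}<d .
\end{equation}

Let $T_n(s)=\operatorname{sign}(s)\min\{(|s|-1/n)_+,n\}$. If $T_n(u)\in\sbv(\R^d)$ for all $n$, we define $\nabla u=\lim_n\nabla T_n(u)$ a.e.\ and
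$$\cE(u;A)=\int_A|\nabla u|^p\,dx+\int_{J_u\cap A}G(x,u)\,d\Hd,\qquad\cE(u)=\cE(u;\R^d).$$
The relaxed class $\X$ consists of those $u:\R^d\to\R$ of this kind which vanish a.e.\ outside $D$ and have $\cE(u)<\infty$. Let $\kappa_0$ be the supremum of the numbers $\kappa$ for which $\cE(u)-\kappa\int|u|^m$ is bounded below on $\X$. Lemma~\ref{sobolev} shows that $\kappa_0>0$. The standing assumption on $h$ is the following.
\begin{enumerate}[label=(h\arabic*)]
\item $h:D\times\R\to\R$ is a Carath\'eodory function, $h(x,0)\ge0$, and
$$-a(x)-f_0(x)|s|-\kappa|s|^m\le h(x,s)\le a(x)+f_0(x)|s|+C|s|^m$$
with nonnegative $a\in L^1(D)$, $f_0\in L^{r_0}(D)$ and $0\le\kappa<\kappa_0$.
\end{enumerate}
The perimeter bound needs one of two further conditions, according to the behavior of $g$ at the origin. In both, $\lambda>0$ is a constant and $0\le b\in L^1(D)$.
\begin{enumerate}
\item[(S)] There is $q>1$ such that, for $|s|\le1$,
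$$\beta_1|s|^q\le g(x,s)\le\beta_2|s|^q,\qquad h(x,s)\ge\lambda-b(x)|s|^q .$$
\item[(L)] For some $\beta>0$, the functions $s\mapsto g(x,\pm s)-\beta s$ are nondecreasing on $[0,\infty)$. Moreover $h(x,0)\ge\lambda$, and $|h(x,s)-h(x,t)|\le(b(x)+C|s|^m)|s-t|$ for $|t|\le|s|$.
\end{enumerate}
Finally, for any open $\Om\subset D$ we define, as in \cite{BG,BM},
\begin{equation}\label{defJ}
\cJ(\Om)=\inf_u\Big\{\int_\Om j(x,u,\nabla u)\,dx+\int_{\partial\Om}G(x,u)\,d\Hd\Big\}.
\end{equation}
The infimum runs over the functions $u\in W^{1,p}(\Om)$, extended by zero, whose boundary integral is finite. An open set is called \emph{optimal} if it minimizes $\cJ$ among all open subsets of $D$.

\subsection{Main results}\label{sec:results}

Conditions (g1), (g2) and (h1) are assumed in all statements.

\begin{theorem}\label{main1}
The functional $\cF$ has a minimizer in $\X$, and
$$\min_{\X}\cF=\inf\{\cJ(\Om):\Om\subset D\text{ open}\}=\inf\{\cJ(\Om):\Om\subset D\text{ Lipschitz}\}.$$
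If $\Om$ is an optimal open set, then some minimizer $u$ of $\cF$ belongs to $W^{1,p}_{\rm loc}(\Om)$, vanishes a.e.\ outside $\Om$, and satisfies $\int_{\Om\cap\{u=0\}}h(x,0)\,dx=0$.
\end{theorem}

\begin{theorem}\label{main2}
Assume (S) or (L). Then every minimizer $u$ of $\cF$ belongs to $\sbv(\R^d)$, and $\Hd(J_u)$ and $\per(\{u\ne0\})$ are finite.
\end{theorem}

\begin{theorem}\label{main3}
Assume $a,f_0\in L^d(D)$, and let $u$ minimize $\cF$.
\begin{enumerate}[label=(\roman*)]
\item The function $u$ is bounded, and $\{u\ne0\}$ coincides a.e.\ with an optimal open set $\Om$, in which $u\in C^{0,1-1/p}_{\rm loc}$.
\item If (S) holds with $b\in L^d(D)$, then $|u|\ge\alpha$ in $\Om$ for some $\alpha>0$, and $\Om\in\cA(D)$.
\end{enumerate}
\end{theorem}

For \eqref{model} we have $Q=q$, $a=1$, $f_0=|f|$, and (S) holds with $\lambda=1/2$ and $b=2^{q-1}|f|^q$. This gives the three implications of the introduction. The energies $g=|s|^q+|s|^Q$ with $0<q\le1<Q$ fall under (L). With $j$ as in \eqref{model}, they therefore admit an optimal open set of finite perimeter for every $f\in L^d(D)$.

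\begin{theorem}\label{main4}
Consider \eqref{model}, with arbitrary $D$, $d\ge2$ and $p,q>1$.
\begin{enumerate}[label=(\roman*)]
\item There is $f\ge0$, in $L^r(D)$ for all $r<d$, for which no optimal open set exists.
\item There is $f\ge0$, in $L^r(D)$ for all $r<dq$, for which every optimal open set has $|\partial\Om|>0$. In particular $\cJ$ has no minimizer in $\cA(D)$.
\item If $q>r_0$, there is $f\ge0$, in $L^r(D)$ for all $r<q$, such that $\per(\{u\ne0\})=\infty$ for every minimizer $u$ of $\cF$.
\end{enumerate}
\end{theorem}

\begin{remark}
Compared with \cite{BM}, we drop the monotonicity of $h$ in $s$, the boundedness of the source, and the restrictions on $q$. On the other hand, we require continuity of $g$ and of $h(x,\cdot)$, two-sided growth bounds on $h$, and $\lambda>0$ in (S) and (L). The model integrands of \cite{BM} have all these properties. Example~\ref{ex:lambda} shows that some positivity of $h(x,0)$ is needed to obtain a solution in $\cA(D)$, even in the setting of \cite{BM}.
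\end{remark}

\section{Proof of Theorem \ref{main1}: the relaxed problem}\label{sec:exist}

Call a Lipschitz function $\phi:\R\to\R$ \emph{admissible} if $\phi'$ vanishes outside a compact subset of $\R\setminus\{0\}$. For $u\in\X$, the function $\phi(u)$ is then a Lipschitz function of some $T_n(u)$. Hence $\phi(u)-\phi(0)\in\sbv(\R^d)$ and
\begin{equation}\label{chain}
|D\phi(u)|=|\phi'(u)||\nabla u|\,dx+|\phi(u^+)-\phi(u^-)|\,\Hd\restr J_u .
\end{equation}
By (g1), $g$ has a positive lower bound on $\overline D\times\{|s|\ge\sigma\}$ for each $\sigma>0$. Therefore
\begin{equation}\label{bigjumps}
\Hd\big(J_u\cap\{\max|u^\pm|\ge\sigma\}\big)\le C_\sigma\cE(u).
\end{equation}
In particular $J_u$ is $\sigma$-finite for $\Hd$, and $\Hd(J_{\phi(u)})\le C_\phi\cE(u)$.

\subsection{Existence of a minimizer}

\begin{lemma}\label{sobolev}
For $u\in\X$ we have $\|u\|_{md'}^m\le C(1+\cE(u))$ and $\cF(u)\ge C^{-1}\cE(u)-C$.
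\end{lemma}

\begin{proof}
Let $w=(\min\{|u|,N\}^m-1)_+$. The Sobolev inequality in $\mathrm{BV}$, \eqref{chain}, (g1) and Young's inequality give
$$\|w\|_{d'}\le C\int_D(w+1)^{1/m'}|\nabla u|\,dx+C\cE(u)\le\eps\int_Dw\,dx+C_\eps(1+\cE(u)),$$
since $m\le p$. We absorb the first term and let $N\to\infty$. The second assertion follows from (h1), because $\kappa<\kappa_0$ and $\int f_0|u|\le C(1+\cE(u))^{1/m}$.
\end{proof}

\begin{lemma}\label{lsc}
If $\cE(u_k)$ is bounded, a subsequence converges a.e.\ and in $L^m$ to some $u\in\X$. The functionals $\cE$, $\cF$ and $v\mapsto\int_Ah(x,v)\,dx$, for measurable $A\subset D$, are lower semicontinuous along it.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{ambrosio} to $T_n(u_k)$ for each $n$ and take a diagonal subsequence. By Lemma~\ref{sobolev}, $u_k\to u$ a.e.\ and in $L^m$, and $|u_k|\rightharpoonup|u|$ in $L^{md'}$. Moreover $T_n(u)\in\sbv(\R^d)$ and $\int|\nabla u|^p\le\liminf\int|\nabla u_k|^p$.

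We may assume that $G(x,u_k)\Hd\restr J_{u_k}$ converges weakly$^*$ to a measure $\mu$. Let $B$ be an open ball, and let $\phi$ be admissible with $|\phi(s)|\le g(x,s)$ on $B\times\R$. Since $D^j\phi(u_k)$ converges weakly$^*$ to $D^j\phi(u)$, we get
$$\mu\ge|\phi(u^+)-\phi(u^-)|\,\chi_B\,\Hd\restr J_u .$$
Restrict to rational balls and to piecewise affine $\phi$ with rational nodes and values. For $s\ne t$ in $[-\infty,\infty]$, the supremum of $|\phi(s)-\phi(t)|\chi_B(x)$ over this countable family of pairs is $g(x,s)+g(x,t)$. Thus $\mu\ge G(x,u)\Hd\restr J_u$, which settles the case of $\cE$.

Finally, both $h(x,s)$ and $h(x,s)\chi_{\{s\ne0\}}$ are lower semicontinuous in $s$, as $h(x,0)\geq0$. We apply Fatou's lemma after adding $a+f_0|u_k|+\kappa|u_k|^m$, whose integrals converge.
\end{proof}

By these two lemmas, $\cF$ has a minimizer.

\subsection{Comparison with the shape functional}

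\begin{lemma}\label{reduction}
Every competitor $u$ in \eqref{defJ} belongs to $\X$, and its cost is at least
$$\cE(u)+\int_\Om h(x,u)\,dx=\cF(u)+\int_{\Om\cap\{u=0\}}h(x,0)\,dx\ge\cF(u).$$
\end{lemma}

\begin{proof}
The set $K_n=\partial\Om\cap\{\max|u^\pm|\ge1/n\}$ has finite $\Hd$ measure. Let $w=T_n(u)$. Outside $\Om\cup K_n$ we have $w^\pm=0$, so for $t\ne0$ the essential boundary of $\{w>t\}$ lies in $\Om\cup K_n$. By Federer's criterion \cite[4.5.11]{F}, a set whose essential boundary has finite $\Hd$ measure has finite perimeter. The coarea formula, used first in $\Om$ and then in $\R^d$, gives $w\in\mathrm{BV}(\R^d)$ and
$$|Dw|\le\chi_\Om|\nabla u|\,dx+2n\,\Hd\restr K_n .$$
Hence $w\in\sbv(\R^d)$. Since $\Hd(J_u\setminus\partial\Om)=0$, the lemma follows.
\end{proof}

\begin{proposition}\label{density}
Let $I$ be the infimum of $\cJ$ over the smooth open sets $\Om\Subset D$. Then $I\le\cF(u)$ for all $u\in\X$.
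\end{proposition}

\begin{proof}
By (g2), (h1) and dominated convergence, $\cF(T_n(u))\to\cF(u)$. So we may assume $u\in\sbv\cap L^\infty$ and $\Hd(J_u)<\infty$. The flow of a smooth inward field transversal to $\partial D$ gives diffeomorphisms $\Phi_k\to\mathrm{id}$ in $C^1$ with $\Phi_k(\overline D)\subset D$. For $u_k=u\circ\Phi_k^{-1}$, a change of variables shows $\cE(u_k)\to\cE(u)$. Also $u_k\to u$ and $\chi_{\{u_k\ne0\}}\to\chi_{\{u\ne0\}}$ in measure, so $\cF(u_k)\to\cF(u)$. We may thus assume that $u$ has compact support in $D$.

Choose $\zeta,\zeta_1\in C_c^\infty(D;[0,1])$ with $\zeta=1$ near $\operatorname{supp}u$ and $\zeta_1=1$ near $\operatorname{supp}\zeta$. Fix $n$, take $w_k,\Sigma_k$ from Theorem~\ref{ct}, and set
$$v_k=\zeta\,T_n(w_k),\qquad\xi_k=\zeta_1\min\{n|w_k|,1\}.$$
For every Lipschitz $\psi:D\to[0,1]$ with compact support in $D\setminus\Sigma_k$ we have
\begin{equation}\label{average}
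I\le\int_D\big[\psi\,j(x,v_k,\nabla v_k)+g(x,v_k)|\nabla\psi|\big]\,dx .
\end{equation}
Indeed, if $\psi$ is smooth, then $\{\psi>t\}$ is smooth for a.e.\ $t\in(0,1)$. We test $\cJ(\{\psi>t\})$ with $v_k$ and integrate in $t$. The general case follows by mollification.

Take $\psi=\xi_k\min\{1,(\operatorname{dist}(\cdot,\Sigma_k)-\delta^2)_+/\delta\}$ in \eqref{average}. Since $\xi_k=1$ where $v_k\ne0$, we have $g(x,v_k)|\nabla\xi_k|=0$ a.e. Off a $(d-2)$-dimensional polyhedron, $\Sigma_k$ is locally a hyperplane, and the bounded function $v_k$ is Lipschitz on each side of it. Letting $\delta\to0$ we obtain
$$I\le\int_D\big[|\nabla v_k|^p+\xi_kh(x,v_k)\big]\,dx+\int_{J_{w_k}}\sum_\pm g\big(x,\zeta T_n(w_k^\pm)\big)\,d\Hd .$$
As $k\to\infty$, we have $T_n(w_k)\nabla\zeta\to0$ in $L^p$, and Theorem~\ref{ct} yields
$$I\le\int_D\big[|\nabla u|^p+\min\{n|u|,1\}\,h(x,T_n(u))\big]\,dx+\int_{J_u}G(x,T_n(u))\,d\Hd .$$
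The right-hand side tends to $\cF(u)$ as $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
The equalities follow from Lemma~\ref{reduction} and Proposition~\ref{density}. Let $\Om$ be optimal, and let $u_k$ be a minimizing sequence in \eqref{defJ}. Then $\cE(u_k)$ is bounded. The limit $u$ given by Lemma~\ref{lsc} lies in $W^{1,p}_{\rm loc}(\Om)$, vanishes outside $\Om$, and satisfies
$$\cF(u)+\int_{\Om\cap\{u=0\}}h(x,0)\,dx=\cE(u)+\int_\Om h(x,u)\,dx\le\cJ(\Om)=\min\cF.\qedhere$$
\end{proof}

\section{Proof of Theorem \ref{main2}: finite perimeter and pointwise bounds}\label{sec:per}

In this section and the next, $u$ is a minimizer of $\cF$.

\subsection{A weighted inequality}

\begin{lemma}\label{cut}
If $\phi\ge0$ is admissible and has bounded support, then
\begin{multline}\label{eqcut}
\int_{\{u\ne0\}}\phi(u)\big[|\nabla u|^p+h(x,u)\big]\,dx+\int_{J_u}\sum_\pm\phi(u^\pm)g(x,u^\pm)\,d\Hd\\
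\le\int_Dg(x,u)|\phi'(u)||\nabla u|\,dx .
\end{multline}
\end{lemma}

\begin{proof}
For a.e.\ $t>0$, the set $A_t=\{\phi(u)>t\}$ has finite perimeter, and $\phi(u^\pm)\ne t$ holds $\Hd$-a.e.\ on the $\sigma$-finite set $J_u$. Let $v=u\chi_{\R^d\setminus A_t}$. Then $T_n(v)=T_n(u)\chi_{\R^d\setminus A_t}\in\sbv(\R^d)$.

At $\Hd$-a.e.\ point of $J_u$, the one-sided approximate limits of $u$ are $u^\pm$, and those of $v$ are $u^\pm\chi_{\{\phi(u^\pm)<t\}}$. Outside $J_u$, up to a null set, $v$ can jump only on the reduced boundary $\partial^*A_t$, between $0$ and $u^+=u^-$. There $\phi(u^+)=t$, so $u^+$ is bounded. Thus $v\in\X$, and $\cF(u)\le\cF(v)$ gives
$$\int_{A_t\cap\{u\ne0\}}j(x,u,\nabla u)\,dx+\int_{J_u}\sum_\pm\chi_{\{\phi(u^\pm)>t\}}g(x,u^\pm)\,d\Hd\le\int_{\partial^*A_t\setminus J_u}g(x,u^+)\,d\Hd .$$
We integrate over $t>0$. By the coarea formula, the right-hand side becomes $\int_{\R^d\setminus J_u}g(x,u^+)\,d|D\phi(u)|$, and \eqref{chain} concludes the proof.
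\end{proof}

\subsection{The perimeter bound}

\begin{proof}[Proof of Theorem \ref{main2}]
We first prove, in both cases, that
\begin{equation}\label{twofacts}
\Hd(J_u)<\infty,\qquad\int_{\{0<|u|\le t\}}(|\nabla u|^p+\lambda)\,dx\le Ct\quad\text{for small }t>0.
\end{equation}

\proofpart{1}{Case (S)}
Since $q>1$, there is $t_0\in(0,1]$ such that $q\beta_2t_0^{q-1}\xi\le\frac12(\xi^p+\lambda)$ for all $\xi\ge0$. Let $\zeta:\R\to[0,1]$ be Lipschitz, supported in $[-t_0,t_0]$ and equal to $1$ on $[-t_0/2,t_0/2]$. For $0<t<t_0/2$ put
$$\phi(s)=\zeta(s)\max\{|s|,t\}^{-q}.$$
This function is admissible, and
$$\phi(s)|s|^q\le1,\qquad g(x,s)|\phi'(s)|\le\beta_2|\zeta'(s)|+q\beta_2t_0^{q-1}\phi(s).$$
By (S) and the choice of $t_0$, inequality \eqref{eqcut} gives
$$\frac12\int_{\{u\ne0\}}\phi(u)(|\nabla u|^p+\lambda)\,dx+\beta_1\int_{J_u}\sum_\pm\phi(u^\pm)|u^\pm|^q\,d\Hd\le\|b\|_1+\beta_2\|\zeta'\|_\infty\|\nabla u\|_1 .$$
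The right-hand side does not depend on $t$. Since $\phi=t^{-q}$ on $[-t,t]$, the second assertion in \eqref{twofacts} holds, even with $Ct^q$. Since $\phi(s)|s|^q=1$ for $t\le|s|\le t_0/2$, letting $t\to0$ shows that $J_u\cap\{\max|u^\pm|\le t_0/2\}$ has finite measure. The rest of $J_u$ is controlled by \eqref{bigjumps}.

\proofpart{2}{Case (L)}
We use the competitor $v=\operatorname{sign}(u)(|u|-t)_+$, known from the Dirichlet problem \cite{B,BS}. We have $J_v\subset J_u$ and $|u-v|\le t$. So $\cF(u)\le\cF(v)$ and (L) give
$$\int_{\{0<|u|\le t\}}(|\nabla u|^p+\lambda)\,dx+\beta\int_{J_u}\sum_\pm\min\{|u^\pm|,t\}\,d\Hd\le t\int_D(b+C|u|^m)\,dx .$$
This contains the second assertion in \eqref{twofacts}. The first follows on dividing by $t$ and letting $t\to0$.

\proofpart{3}{Conclusion}
Let $\phi_t(s)=\min\{1,(2|s|/t-1)_+\}$. Then $\phi_t(u)\to\chi_{\{u\ne0\}}$ in $L^1$ as $t\to0$. By \eqref{chain} and \eqref{twofacts},
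$$|D\phi_t(u)|(\R^d)\le\frac2t\int_{\{0<|u|\le t\}}|\nabla u|\,dx+\Hd(J_u)\le C .$$
Hence $\per(\{u\ne0\})<\infty$. Finally, $|u^+|+|u^-|\le2+G(x,u)/\beta_1$ is integrable on $J_u$. So the measures $DT_n(u)$ converge in total variation, and $u\in\sbv(\R^d)$.
\end{proof}

\subsection{Bounds from above and from below}

Both bounds come from the same iteration of De Giorgi type. Let $S_t=\{t/2\le|u|\le2t\}$.

\begin{lemma}\label{gap}
Given $N\ge1$ and $\theta\in(0,1]$, there is $\eps=\eps(d,p,N,\theta)>0$ with the following property. Let $t,\Gamma>0$, $\ell\ge0$ and $0\le\tilde b\in L^d(D)$ satisfy
$$\Gamma\le g(x,s)\le N\Gamma,\qquad h(x,s)\ge\ell-\Gamma\tilde b(x)\qquad\text{for }t/2\le|s|\le2t .$$
Suppose, with the convention $0^0=1$, that
$$\|\tilde b\|_{L^d(S_t)}\le\eps,\qquad(\Gamma/t)^{p'}|S_t|^{\theta/d}\le\eps\,\Gamma^\theta\ell^{1-\theta}.$$
Then $|\{t\le|u|\le3t/2\}|=0$.
\end{lemma}

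\begin{proof}
Let $I_k=[t-2^{-k-1}t,\,3t/2+2^{-k-1}t]$ and $V_k=|\{|u|\in I_k\}|$. We may assume $V_0=|S_t|>0$. Take $\eta:\R\to[0,1]$ with $\eta(s)=1$ for $|s|\in I_{k+1}$, $\eta(s)=0$ for $|s|\notin I_k$, and $|\eta'|\le2^{k+2}/t$. Use \eqref{eqcut} with $\phi=\eta^{p'}$, set $w=\phi(u)$, and add $\Gamma\int|\nabla w|$ to both sides:
$$\int w|\nabla u|^p\,dx+\ell\int w\,dx+\Gamma|Dw|(\R^d)\le\Gamma\int\tilde bw\,dx+(N+1)\Gamma\int|\nabla w|\,dx .$$
For small $\eps$, the H\"older and Sobolev inequalities give $\int\tilde bw\le\eps\|w\|_{d'}\le\frac12|Dw|(\R^d)$. Also $|\nabla w|\le p'2^{k+2}t^{-1}w^{1/p}|\nabla u|$. By the Young and Sobolev inequalities,
$$\ell V_{k+1}+\Gamma V_{k+1}^{1-1/d}\le C2^{kp'}(\Gamma/t)^{p'}V_k .$$
The left-hand side is at least $\Gamma^\theta\ell^{1-\theta}V_{k+1}^{1-\theta/d}$. Hence $Y_k=V_k/V_0$ satisfies $Y_0=1$ and $Y_{k+1}^{1-\theta/d}\le C\eps2^{kp'}Y_k$. For small $\eps$, induction gives $Y_k\le2^{-kp'd/\theta}\to0$.
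\end{proof}

\begin{proposition}\label{below}
If (S) holds with $b\in L^d(D)$, then $|u|\ge\alpha$ a.e.\ on $\{u\ne0\}$ for some $\alpha>0$.
\end{proposition}

\begin{proof}
For $t\le1/2$ take
$$\Gamma=\beta_1(t/2)^q,\quad N=4^q\beta_2/\beta_1,\quad\ell=\lambda,\quad\tilde b=4^qb/\beta_1,\quad\theta=\min\{1,p'/q'\}.$$
Since $q\theta\le(q-1)p'$, we have $(\Gamma/t)^{p'}\le C\Gamma^\theta$. Moreover $|S_t|\le|\{0<|u|\le2t\}|\to0$ as $t\to0$. So Lemma~\ref{gap} applies for all small $t$.
\end{proof}

\begin{proposition}\label{above}
If $a,f_0\in L^d(D)$, then $u$ is bounded.
\end{proposition}

\begin{proof}
For $|s|\ge1$ we have $|h(x,s)|\le b_0(x)|s|^m$ with $1\le b_0\in L^d(D)$. For $t\ge2$ take $\Gamma=\beta_1(t/2)^Q$, $N=4^Q\beta_2/\beta_1$, $\ell=0$, $\tilde b=4^Qb_0/\beta_1$ and $\theta=1$. Lemma~\ref{gap} applies for all large $t$, provided that
$$t^{(Q-p)/(p-1)}|S_t|^{1/d}\to0\qquad\text{as }t\to\infty.$$
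This is clear if $Q\le p$.

Let $Q>p$. Then $m=p$, and $g$ is nondecreasing in $|s|$ on each half-line by (g2). Fix $R\ge1$ with $\beta_1R^Q\ge2\beta_2$. For $t\ge1$ and $|s|\ge Rt$ we have $g(x,s)-g(x,\pm t)\ge\beta_1|s|^p/2$. Comparing $u$ with its truncation at the levels $\pm t$, we find
$$\int_{\{|u|>t\}}|\nabla u|^p\,dx+\frac{\beta_1}2\int_{J_u}\sum_\pm|u^\pm|^p\chi_{\{|u^\pm|\ge Rt\}}\,d\Hd\le2\int_{\{|u|>t\}}b_0|u|^p\,dx .$$
Let $Y(t)=\||u|^p\|_{L^{d'}(\{|u|>t\})}$, which is finite by Lemma~\ref{sobolev}. Apply the Sobolev inequality to the truncations of $(|u|^p-(Rt)^p)_+$, and use $|u|^{p-1}|\nabla u|\le|u|^p+|\nabla u|^p$. This gives
$$Y(2Rt)\le C\int_{\{|u|>t\}}b_0|u|^p\,dx\le C\|b_0\|_{L^d(\{|u|>t\})}\,Y(t).$$
The coefficient of $Y(t)$ tends to zero. Hence $Y(t)$, and with it $|S_t|$, decays faster than every power of $t$.
\end{proof}

\section{Proof of Theorem \ref{main3}: the optimal set is open}\label{sec:open}

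We now assume $a,f_0\in L^d(D)$, so that $u$ is bounded.

\subsection{Decay of a truncated energy}

Fix $c\in\R$ and $\sigma>0$ such that
\begin{equation}\label{cases}
\text{either }\ |c|>3\sigma,\qquad\text{or }\ c=0\text{ and }|u|\ge3\sigma\text{ a.e.\ on }\{u\ne0\}.
\end{equation}
Let $\pi$ be the projection of $\R$ onto $[c-2\sigma,c+2\sigma]$, and let $v=\pi(u)$. In both cases $v$ equals an admissible function of $u$, so $v\in\sbv(D)$. On $J_v\subset J_u$ we have $\max|u^\pm|\ge\sigma$, hence $G(x,u)\ge g_0$ for a constant $g_0>0$. Thus, for $B_\rho(x)\subset D$,
\begin{equation}\label{theta}
\Theta(x,\rho):=\rho^{1-d}\Big(\int_{B_\rho(x)}|\nabla v|^p\,dy+g_0\Hd(J_v\cap B_\rho(x))\Big)\le\rho^{1-d}\cE(u;B_\rho(x)).
\end{equation}
For $x\in D$ and $|s|\le\|u\|_\infty+|c|+2\sigma$, we have $g(x,s)\le g_1$ and $|h(x,s)|\le b_1(x)$, with $g_1$ constant and $b_1\in L^d(D)$. By H\"older's inequality,
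$$\omega(\rho):=\sup\Big\{r^{1-d}\int_{B_r(x)}b_1\,dy:\ B_r(x)\subset D,\ r\le\rho\Big\}\to0\qquad\text{as }\rho\to0 .$$
Fix $\tau\in(0,1)$ with $C_1\tau<1/2$, where $C_1$ is the constant in \eqref{pharm}.

\begin{lemma}\label{decay}
There is $\eps>0$ with the following property. Suppose that $B_\rho(x)\Subset D$, $\rho\le\eps$, $\Theta(x,\rho)\le\eps$, and that $v$ has a median $\mu$ in $B_\rho(x)$ with $|\mu-c|\le\sigma$. Then
$$\Theta(x,\tau\rho)\le\max\{\Theta(x,\rho)/2,\ \omega(\rho)/\eps\}.$$
\end{lemma}

\begin{proof}
Suppose the statement fails for $\eps=1/n$, with data $x_n,\rho_n,\mu_n$. Put $e_n=\Theta(x_n,\rho_n)$. Since $\Theta(x_n,\tau\rho_n)\le\tau^{1-d}e_n$, we have $0<e_n\to0$, $\rho_n\to0$ and $\omega(\rho_n)=o(e_n)$.

\proofpart{1}{Blow-up}
For $y\in B_1$ let
$$\ell_n=(e_n\rho_n^{p-1})^{1/p},\qquad u_n(y)=u(x_n+\rho_ny),\qquad v_n=\frac{\pi(u_n)-\mu_n}{\ell_n}.$$
The measures $\nu_n=|\nabla v_n|^p\,dy+g_0e_n^{-1}\Hd\restr J_{v_n}$ satisfy
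\begin{equation}\label{contra}
\nu_n(B_1)=1,\qquad\nu_n(B_\tau)>\tau^{d-1}/2 .
\end{equation}
In particular $\Hd(J_{v_n})\le e_n/g_0\to0$. Along a subsequence, $\nu_n$ converges weakly$^*$ to a measure $\nu$, and the truncations $\bar v_n$ of Theorem~\ref{dcl} converge in $L^p$ to some $v_\infty\in W^{1,p}(B_1)$ with $\|\nabla v_\infty\|_p\le1$.

\proofpart{2}{The set affected by the truncations}
Let $Z_n=\{u_n\ne\mu_n+\ell_n\bar v_n\}$. At a point where $v_n=\bar v_n$ and $\ell_n|\bar v_n|<\sigma$, we have $|\pi(u_n)-c|<2\sigma$. Then $\pi(u_n)=u_n$, so the point is not in $Z_n$. By Theorem~\ref{dcl} and Chebyshev's inequality,
$$|Z_n|\le Ce_n^{d'}+\gamma\sigma^{-p}e_n\rho_n^{p-1}=o(e_n).$$
Passing to a further subsequence, a.e.\ $s\in(0,1)$ has the following two properties. First, $\Hd(Z_n\cap\partial B_s)=o(e_n)$. Second, $\Hd$-a.e.\ point of $\partial B_s$ is a Lebesgue point of all the functions $u_n$ and $\bar v_n$.

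\proofpart{3}{Comparison}
Let $r<1$ satisfy $\nu(\partial B_r)=0$, and let $w\in W^{1,p}(B_1)$ equal $v_\infty$ outside $B_r$. Take $s\in(r,1)$ as in Part~2 and $\eta\in C_c^\infty(B_s;[0,1])$ with $\eta=1$ on $B_r$. Set $w_n=\eta w+(1-\eta)\bar v_n$.

We replace $u_n$ in $B_s$ by $\pi(\mu_n+\ell_nw_n)$ and scale back, leaving $u$ unchanged elsewhere. This gives a function in $\X$. In the rescaled variables, and up to a null set, its jumps in $\overline B_s$ lie in $J_{v_n}\cap B_s\setminus B_r$ or in $Z_n\cap\partial B_s$. They cost at most $2g_1$ per unit area. We use the minimality of $u$ and \eqref{theta}, and divide by $e_n\rho_n^{d-1}$:
$$\nu_n(B_s)\le\int_{B_s}|\nabla w_n|^p\,dy+\frac{2g_1}{g_0}\nu_n(B_s\setminus B_r)+\frac{2g_1\Hd(Z_n\cap\partial B_s)+2\omega(\rho_n)}{e_n}.$$
The last term tends to zero. In $B_s\setminus B_r$ we have $\nabla w_n=\eta\nabla v_\infty+(1-\eta)\nabla\bar v_n+(v_\infty-\bar v_n)\nabla\eta$. Letting $n\to\infty$, we obtain
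$$\nu(B_r)\le\int_{B_r}|\nabla w|^p\,dy+C\int_{B_s\setminus B_r}|\nabla v_\infty|^p\,dy+C\nu(\overline B_s\setminus B_r),$$
with $C$ independent of $s$. We let $s\downarrow r$ and use the semicontinuity in Theorem~\ref{dcl}:
$$\int_{B_r}|\nabla v_\infty|^p\,dy\le\nu(B_r)\le\int_{B_r}|\nabla w|^p\,dy .$$
So $v_\infty$ is $p$-harmonic in $B_1$. The choice $w=v_\infty$ and \eqref{pharm} give $\nu(B_r)\le C_1r^d$ for all but countably many $r$. Letting $r\downarrow\tau$, we deduce from \eqref{contra} that $\tau^{d-1}/2\le C_1\tau^d$. This contradicts the choice of $\tau$.
\end{proof}

\begin{proposition}\label{epsreg}
Assume \eqref{cases}. Let $x_0\in D$ satisfy $u^\pm(x_0)=c$ and $\cE(u;B_\rho(x_0))=o(\rho^{d-1})$ as $\rho\to0$. Then, in some ball $U$ centered at $x_0$, we have $|u-c|\le\sigma$ a.e.\ and $u\in W^{1,p}(U)\cap C^{0,1-1/p}_{\rm loc}(U)$.
\end{proposition}

\begin{proof}
Choose $\eps_1\in(0,\eps]$ so small that, whenever $\Theta(x,\rho)\le\eps_1$, Theorem~\ref{dcl} applies in $B_\rho(x)$ and gives $|\{\bar v\ne v\}|\le|B_{\tau\rho}|/4$. In this situation, let $\mu,\mu'$ be medians of $v$ in $B_\rho(x)$ and $B_{\tau\rho}(x)$. We have $|v-\mu|\ge|\mu'-\mu|$ on at least half of $B_{\tau\rho}(x)$. Hence $|\bar v-\mu|\ge|\mu'-\mu|$ on at least a quarter of it, and $\frac14|B_{\tau\rho}||\mu'-\mu|^p\le\gamma\eps_1\rho^{p+d-1}$. That is,
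\begin{equation}\label{medians}
|\mu'-\mu|\le C_2\,\rho^{1/p'} .
\end{equation}
Now take $\rho_0\le\eps$ so small that $B_{2\rho_0}(x_0)\Subset D$ and, with $\rho_k=\tau^k\rho_0$,
\begin{gather*}
\omega(\rho_0)\le\eps\eps_1,\qquad C_2\sum_{k\ge0}\rho_k^{1/p'}\le\sigma/2,\qquad\cE(u;B_{2\rho_0}(x_0))\le\eps_1\rho_0^{d-1},\\
|B_{2\rho_0}(x_0)\cap\{|u-c|>\sigma/2\}|<|B_{\rho_0}|/2 .
\end{gather*}
Let $x\in U:=B_{\rho_0}(x_0)$, and let $\mu_k$ be a median of $v$ in $B_{\rho_k}(x)$. Then $\Theta(x,\rho_0)\le\eps_1$ and $|\mu_0-c|\le\sigma/2$. By induction, Lemma~\ref{decay} and \eqref{medians} give, for all $k$,
$$\Theta(x,\rho_k)\le\eps_1,\qquad|\mu_k-c|\le\frac\sigma2+C_2\sum_{i<k}\rho_i^{1/p'}\le\sigma .$$
So Lemma~\ref{decay} applies at every step. Since $\omega(\rho_k)\to0$, it follows that $\Theta(x,\rho)\to0$ as $\rho\to0$, for every $x\in U$.

The rectifiable set $J_v$ has $(d-1)$-density one at $\Hd$-almost all of its points. Hence $\Hd(J_v\cap U)=0$ and $v\in W^{1,p}(U)$. The bound $\Theta(x,\rho)\le\tau^{1-d}\eps_1$ for $\rho\le\rho_0$ and Morrey's Dirichlet growth theorem give $v\in C^{0,1-1/p}_{\rm loc}(U)$. Finally $\mu_k\to v(x)$, so $|v-c|\le\sigma$ in $U$. This forces $u=v$ a.e.\ in $U$.
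\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem \ref{main3}]
We first note that
\begin{equation}\label{aepoint}
\cE(u;B_\rho(x))=o(\rho^{d-1})\qquad\text{for $\Hd$-a.e. }x\notin J_u .
\end{equation}
Indeed, let $A_t$ be the set of points outside $J_u$ where the upper $(d-1)$-density of the finite measure $\cE(u;\cdot)$ exceeds $t>0$. Then $t\Hd(A_t)\le\cE(u;A_t)$ by \cite[Theorem 2.56]{AFP}. So $|A_t|=0$, which gives $\cE(u;A_t)=0$ and then $\Hd(A_t)=0$.

(i) Boundedness is Proposition~\ref{above}. Let $\Om$ be the open set of points of $D$ near which $u$ agrees a.e.\ with a nowhere vanishing function of class $W^{1,p}\cap C^{0,1-1/p}$. By \eqref{aepoint} and Proposition~\ref{epsreg} with $\sigma=|c|/4$, $\Hd$-a.e.\ point of $D\setminus J_u$ with $u^\pm=c\ne0$ lies in $\Om$. At the points of $\partial D\setminus J_u$ we have $u^\pm=0$, because $\R^d\setminus D$ has positive lower density there. Thus
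\begin{equation}\label{zero}
u^\pm=0\qquad\Hd\text{-a.e.\ outside }\Om\cup J_u .
\end{equation}
It follows that $\Om=\{u\ne0\}$ a.e., that $u\in W^{1,p}(\Om)$, and that $G(x,u)=0$ $\Hd$-a.e.\ on $\partial\Om\setminus J_u$. Hence $\cJ(\Om)\le\cF(u)$, and $\Om$ is optimal by Theorem~\ref{main1}.

(ii) The lower bound is Proposition~\ref{below}. It allows us to use Proposition~\ref{epsreg} with $c=0$ and $\sigma=\alpha/3$. By \eqref{aepoint} and \eqref{zero}, $\Hd$-a.e.\ point of $D\setminus(\Om\cup J_u)$ has a neighborhood in which $|u|\le\alpha/3$, and therefore $u=0$. Such a point is not in $\partial\Om$. So $\partial\Om\subset J_u\cup\partial D$ up to an $\Hd$-null set. Since $J_u$ is rectifiable, and has finite measure by \eqref{bigjumps}, we conclude that $\Om\in\cA(D)$.
\end{proof}

\section{Proof of Theorem \ref{main4}: the exponents are sharp}\label{sec:sharp}

Consider \eqref{model} with $0\le f\in L^{r_0}(D)$, and let $u$ be any minimizer of $\cF$. Comparison with $\max\{u,0\}$ shows that $u\ge0$. From $\cF(u)\le0$ and Lemma~\ref{sobolev} we get $\cE(u)+|\{u\ne0\}|\le C\|f\|_{r_0}(1+\cE(u))$. Hence
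\begin{equation}\label{small}
|\{u\ne0\}|\le C\|f\|_{r_0}\qquad\text{if }C\|f\|_{r_0}\le1 .
\end{equation}
Suppose that $A\subset D$ has finite perimeter and $u=0$ a.e.\ in $A$. Adding $t\chi_A$ to $u$ changes the inner trace on $\partial^*A$ from $0$ to $t$, and leaves the outer trace unchanged. By minimality,
\begin{equation}\label{fill}
t\int_Af\,dx\le|A|+t^q\,\per(A)\qquad\text{for all }t>0 .
\end{equation}
Below, $(x_k)$ is a dense sequence in $D$ and $B^k=B_{\rho_k}(x_k)\Subset D$, with $\rho_k\le\delta2^{-k}$.

\begin{proof}[Proof of Theorem \ref{main4}]
(i) Let $f=\sum_kk\rho_k^{-1}\chi_{B^k}$. The $k$-th term has $L^r$ norm $Ck\rho_k^{d/r-1}$, so $f\in L^r$ for all $r<d$.

Every minimizer $u$ is unbounded on every nonempty open set $U\subset D$. Indeed, suppose $u\le N$ in $U$. There are infinitely many $k$ with $B^k\Subset U$. Replacing $u$ by $N+1$ in $B^k$ changes $\cF$ by at most
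$$|B^k|\big(1+2d(N+1)^q\rho_k^{-1}-k\rho_k^{-1}\big),$$
which is negative for large $k$.

Suppose now that an optimal open set $\Om$ exists, and take $u\in W^{1,p}_{\rm loc}(\Om)$ as in Theorem~\ref{main1}. Since $u\not\equiv0$, $\Om$ is not empty. For $0\le\psi\in C_c^\infty(\Om)$ and $t>0$, comparison with $(u-t\psi)_+$ gives
$$\int|\nabla u|^p\,dx\le\int|\nabla u-t\nabla\psi|^p\,dx+t\int f\psi\,dx .$$
Thus $-p\Delta_pu\le f$ in $\Om$. In a ball $B\Subset\Om$, the function $u$ lies below the solution of $-p\Delta_pw=f$ with the same boundary values. Solutions are locally bounded when $f\in L^r$ for some $r>\max\{1,d/p\}$, by \cite{S} (or by the Sobolev embedding if $p>d$). So $u$ is locally bounded in $B$, a contradiction.

\smallskip
(ii) Let $f=(d+2)\sum_k\rho_k^{-1/q}\chi_{B^k}$. The $k$-th term has $L^r$ norm $C\rho_k^{d/r-1/q}$. So $f\in L^r$ for all $r<dq$, and $\|f\|_{r_0}\to0$ as $\delta\to0$.

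Let $\Om$ be an optimal open set. By Theorem~\ref{main1}, $\Om=\{u\ne0\}$ a.e.\ for some minimizer $u$. By \eqref{small}, $|\Om|<|D|$ if $\delta$ is small. If $u$ vanished on some $B^k$, then \eqref{fill} with $A=B^k$ and $t=\rho_k^{1/q}$ would give $d+2\le1+d$. So $\Om$ meets every $B^k$ and is dense in $D$. Therefore $|\partial\Om|\ge|D\setminus\Om|>0$. By Theorem~\ref{main1}, a minimizer in $\cA(D)$ would be an optimal open set, so there is none.

\smallskip
(iii) Fix a cube $W_0\Subset D$ and divide it into $n^d$ equal cubes. Define $\varrho_n$ by $n^d\varrho_n^{d-1}=\log n$. Since $n\varrho_n\to0$, for large $n$ each small cube contains the concentric ball of radius $\varrho_n$. Let $f_n$ be $(4d+1)\varrho_n^{-1/q}$ on these balls and $0$ elsewhere. Then $\|f_n\|_r^r=C\varrho_n^{1-r/q}\log n$. Hence $f=\sum_{i\ge i_0}f_{2^i}$ belongs to $L^r$ for all $r<q$. Since $r_0<q$, by \eqref{small} we can fix $i_0$ so that $E=\{u\ne0\}$ satisfies $|E|\le|W_0|/4$ for every minimizer $u$.

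Suppose that $\per(E)<\infty$, and let $n=2^i$ with $i\ge i_0$. At least half of the small cubes $W$ satisfy $|E\cap W|\le|W|/2$. Let $B$ be the ball in such a cube. We claim that $\per(E;W)\ge c_d\varrho_n^{d-1}$.

This is clear if $\per(E;B)\ge\per(B)$. Otherwise $\per(B\setminus E)\le2\per(B)$, and \eqref{fill} with $A=B\setminus E$ and $t=\varrho_n^{1/q}$ gives $4d|B\setminus E|\le2d|B|$. Then $|B|/2\le|E\cap W|\le|W|/2$, and the claim follows from the relative isoperimetric inequality in $W$.

Summing over these cubes, we get $\per(E)\ge\frac12c_d\log n$ for arbitrarily large $n$, a contradiction.
\end{proof}

\section{Further comments and open problems}

Theorem~\ref{main3}(i) only needs $h(x,0)\ge0$. The next example shows that this is not enough to reach the class $\cA(D)$, even with a constant positive source.

\begin{example}\label{ex:lambda}
Let $U=\bigcup_kB^k$, with the balls of Section~\ref{sec:sharp}, and take
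$$h(x,s)=\chi_{D\setminus U}(x)-\delta s,\qquad g(x,s)=|s|^p .$$
Let $\Om$ be an optimal open set, and take $u$ as in Theorem~\ref{main1}. The argument for \eqref{small} gives $|\Om\setminus U|=|\{u\ne0\}\setminus U|\le C\delta$. Hence $|\Om|<|D|$ for small $\delta$. If $u$ vanished on some $B^k$, adding $t\chi_{B^k}$ would change $\cF$ by at most $t^p\per(B^k)-\delta t|B^k|$, which is negative for small $t$. So $\Om$ is dense in $D$, $|\partial\Om|>0$, and $\cJ$ has no minimizer in $\cA(D)$.

For small $\delta$ these integrands satisfy the hypotheses listed in \cite[Section 2.2]{BM}. A positivity condition on $j(x,0,0)$, which the model case of that paper does satisfy, should therefore be added to its general statement.
\end{example}

We close with two points that our results leave open.

\medskip
{\bf Question 1.} Under (L), with bounded data, the optimal set is open and has finite perimeter. Can it be chosen in $\cA(D)$? We expect that the state may vanish continuously on part of the free boundary, in which case the proof of Theorem~\ref{main3}(ii) does not apply.

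\medskip
{\bf Question 2.} We have not addressed the finer regularity asked for in Questions~1 and~2 of \cite{BM}. In the case \eqref{model}, what is the smallest summability of $f$ for which $D\cap\partial\Om$ is, near $\Hd$-almost every point, the union of at most two $C^1$ graphs?

\begin{thebibliography}{99}
\bibitem{AC} {\sc P. Acampora, E. Cristoforoni}: {\it A free boundary problem for the $p$-Laplacian with nonlinear boundary conditions.} arXiv:2206.10331.
\bibitem{ACNT} {\sc P. Acampora, E. Cristoforoni, C. Nitsch, C. Trombetti}: {\it A free boundary problem in thermal insulation with a prescribed heat source.} arXiv:2205.03275.
\bibitem{AFP} {\sc L. Ambrosio, N. Fusco, D. Pallara}: {\it Functions of Bounded Variation and Free Discontinuity Problems.} Oxford University Press (2000).
\bibitem{B} {\sc D. Bucur}: {\it Minimization of the $k$-th eigenvalue of the Dirichlet Laplacian.} Arch. Ration. Mech. Anal. 206 (2012), 1073--1083.
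\bibitem{BG} {\sc D. Bucur, A. Giacomini}: {\it Shape optimization problems with Robin conditions on the free boundary.} Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 33 (2016), 1539--1568.
\bibitem{BGN} {\sc D. Bucur, A. Giacomini, M. Nahon}: {\it Degenerate free discontinuity problems and spectral inequalities in quantitative form.} arXiv:2010.05883.
\bibitem{BL} {\sc D. Bucur, S. Luckhaus}: {\it Monotonicity formula and regularity for general free discontinuity problems.} Arch. Ration. Mech. Anal. 211 (2014), 489--511.
\bibitem{BNNT} {\sc D. Bucur, M. Nahon, C. Nitsch, C. Trombetti}: {\it Shape optimization of a thermal insulation problem.} arXiv:2112.07300.
\bibitem{BM} {\sc G. Buttazzo, F. P. Maiale}: {\it Shape optimization problems for functionals with a boundary integral.} J. Convex Anal. 28 (2021), 429--456. We refer to the version arXiv:2007.11317.
\bibitem{BS} {\sc G. Buttazzo, H. Shrivastava}: {\it Optimal shapes for general integral functionals.} Ann. H. Lebesgue 3 (2020), 261--272.
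\bibitem{CK} {\sc L. A. Caffarelli, D. Kriventsov}: {\it A free boundary problem related to thermal insulation.} Comm. Partial Differential Equations 41 (2016), 1149--1182.
\bibitem{CT} {\sc G. Cortesani, R. Toader}: {\it A density result in SBV with respect to non-isotropic energies.} Nonlinear Anal. 38 (1999), 585--604.
\bibitem{DCL} {\sc E. De Giorgi, M. Carriero, A. Leaci}: {\it Existence theorem for a minimum problem with free discontinuity set.} Arch. Rational Mech. Anal. 108 (1989), 195--218.
\bibitem{DB} {\sc E. DiBenedetto}: {\it $C^{1+\alpha}$ local regularity of weak solutions of degenerate elliptic equations.} Nonlinear Anal. 7 (1983), 827--850.
\bibitem{F} {\sc H. Federer}: {\it Geometric Measure Theory.} Springer (1969).
\bibitem{Le} {\sc J. L. Lewis}: {\it Regularity of the derivatives of solutions to certain degenerate elliptic equations.} Indiana Univ. Math. J. 32 (1983), 849--858.
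\bibitem{N} {\sc M. Nahon}: {\it Existence and regularity of optimal shapes for spectral functionals with Robin boundary conditions.} arXiv:2102.07591.
\bibitem{S} {\sc J. Serrin}: {\it Local behavior of solutions of quasi-linear equations.} Acta Math. 111 (1964), 247--302.
\end{thebibliography}

\end{document}
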